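# The Cost of Moving Shares: Lower Bounds for Private Bucketing and Sorting in the Arithmetic Two-Server Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-server systems for private quantiles spend much of their effort rearranging secret-shared records. Recent designs reduce this work by showing the servers differentially private intermediate statistics. We ask how far such savings can go.

We prove that placing $n$ shared field elements into $m\le n$ buckets requires $\Omega(n\log m/\log\log m)$ secure multiplications, and that sorting or shuffling them requires $\Omega(n\log n/\log\log n)$. The bounds concern *arithmetic* protocols. In these, privacy is information-theoretic given Beaver triples, and one server's messages and outputs are polynomials in its secret field elements. The field has prime order, with bit length at least a fixed polynomial in the size of the protocol.

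Within this model, records may be encoded and combined, and there is no charge for comparisons, rounds or local computation. The bucketing and sorting bounds hold even if each server's view is only $(\frac14\log m,\frac1{10})$-differentially private, with $m=n$ for sorting. Classical networks match the bounds up to the $\log\log$ factor, provided the padding used in bucketing is $O(n)$.

## 1 Introduction

Quantiles depend on the order of the data, so secure protocols for them usually begin by rearranging the data. In the two-server model, clients secret-share their values between two non-colluding servers. The servers must then sort, shuffle or bucket the shares without learning where any record goes. The same operations underlie secure joins and group-by queries [3, 5].

Piquant$\varepsilon$, due to Keller, Imola, Boninsegna, Pagh and Roy Chowdhury [15], lowers this cost by spending privacy budget. It releases rough quantile estimates and noisy bucket sizes, and then works inside the buckets. For $m$ quantiles, bucketing uses about $n\log m$ secure comparisons and one secure shuffle. If clients supply their bucket labels in a second round, the comparisons drop to $O(n)$, but the shuffle remains.

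This raises a basic question. *If comparisons cost nothing and differentially private leakage is allowed, can two servers bucket their records with $O(n)$ secure multiplications?*

There are reasons to hope so. Three servers with an honest majority can shuffle with linear communication [16]. Two servers can apply any public linear map for free, which lets them rotate an array by a secret amount with $O(n)$ multiplications. A network that moves records intact needs $\Omega(n\log n)$ edges for that task [22]. So lower bounds that treat records as indivisible do not answer the question.

**Our Contributions.** We show that the answer is no for arithmetic protocols over large prime fields (Definition 2).

- **A limit on what one multiplication hides.** If a protocol keeps the records private from one server, each multiplication hides only $O(\log\log m)$ bits about their destinations from the other (Theorem 1).
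- **Nearly tight bounds.** Bucketing needs $\Omega(n\log m/\log\log m)$ multiplications. Sorting and shuffling need $\Omega(n\log n/\log\log n)$ (Theorem 2).
- **Leakage helps little.** The bucketing and sorting bounds survive $\varepsilon=\frac14\log m$ and constant $\delta$. For sorting, such leakage saves at most a factor $O(\log\log n)$ over perfect privacy.

To our knowledge, these are the first superlinear lower bounds for these tasks that allow algebraic encoding of records, unrestricted depth and free computation of control values, without relying on a conjecture.

The bounds are asymptotic and say nothing for small $m$. They concern rearrangement, so they do not apply to quantile protocols that avoid it. They also do not cover computationally secure shuffles, such as the one used in the benchmarks of [15].

## 2 Background

### 2.1 Cryptographic Primitives

A value $x\in\mathbb F_p$ is *additively shared* as a uniformly random pair $(x^0,x^1)$ with sum $x$. A *Beaver triple* [6] consists of independent sharings of $a$, $b$ and $c=ab$, where $a$ and $b$ are independent and uniform. Linear operations on shares are local. A secure multiplication consumes one triple and reveals only uniformly random values.

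### 2.2 Differential Privacy

**Definition 1.** A randomized map $V$ on $\mathbb F_p^n$ is $(\varepsilon,\delta)$-DP if $\Pr[V(x)\in E]\le e^\varepsilon\Pr[V(x')\in E]+\delta$ for every event $E$ and all $x,x'$ differing in one coordinate.

### 2.3 Degrees of Varieties

Varieties are affine, over an algebraically closed field, and possibly reducible. The degree of a variety is the sum of the degrees of its irreducible components, so it bounds their number. We use three published facts.

- **(F1)** $\deg(Z\cap Z')\le\deg Z\cdot\deg Z'$ [13].
- **(F2)** If $Z'$ is cut out of $Z$ by any number of equations of degree at most $e$, then $\deg Z'\le\deg Z\cdot e^{\dim Z}$ [14].
- **(F3)** The $t\times3$ matrices of rank at most one form a variety of degree $\binom{t+1}{2}$. It is the cone over the Segre variety $\mathbb P^{t-1}\times\mathbb P^2$ [12].

## 3 Problem Statement

**Notations.** Logarithms and entropies $H$ are in base two. We order $\mathbb F_p$ as $0<1<\dots<p-1$ and write $x_{-i}$ for $x$ without coordinate $i$. Throughout, $n\ge2$ and
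$$\kappa(t)=\log(2t^2+2t+1).$$

**Setting.** Client $i$ additively shares $x_i\in\mathbb F_p$ between servers $\mathcal S_0$ and $\mathcal S_1$. A dealer gives the servers $s$ Beaver triples. The number $s$ is our cost measure.

Let $z\in\mathbb F_p^N$ list the secret field elements of $\mathcal S_1$. These are its input shares, its triple shares, and any number of private uniformly random elements.

**Definition 2 (Arithmetic protocol).** An arithmetic protocol is a fixed sequence of steps of three types.

1. $\mathcal S_0$ sends a message computed in any way from its view and private coins.
2. $\mathcal S_1$ selects a polynomial $g$ as an arbitrary function of the transcript and its advice bits, and sends $g(z)$.
3. A stateful randomized oracle, which sees the entire execution, gives each server one private *advice bit*.

At the end, $\mathcal S_0$ outputs $y^0\in\mathbb F_p^{n'}$, which may be any function of its view. Server $\mathcal S_1$ selects polynomials $f_1,\dots,f_{n'}$ as in step 2 and outputs $y^1_l=f_l(z)$. The result is $y=y^0+y^1$.

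The protocol has *size at most $L$* if all degrees are at most $2^L$ and each of the following is at most $L$: $N$, $n'$, the number of type-3 steps, and $s$ plus the number of type-2 steps.

The oracle provides free comparisons, zero tests and secure Boolean computation. The model includes all arithmetic circuits evaluated with Beaver triples, with arbitrary computation on opened values.

Size enters our theorems only through the assumption $p\ge2^{20L^3}$. So if a design works over every large prime field with the same size and number of triples, that number of triples must obey our bounds.

**Threat Model.** The view $V_b$ of $\mathcal S_b$ consists of its shares, randomness and advice bits, together with the transcript. A protocol is *$(\varepsilon,\delta)$-private* if $V_0$ and $V_1$ are each $(\varepsilon,\delta)$-DP in $x$. We assume privacy only against semi-honest, computationally unbounded servers. The bounds therefore apply to maliciously secure protocols in this model too.

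**Tasks.**

- *Bucketing.* Let $m=2^t$ with $2\le m\le n$. Split $\mathbb F_p$ into $m$ public intervals, or buckets, whose lengths differ by at most one. The transcript assigns every output position to a bucket. The positions of a bucket must hold the inputs lying in it, once each and in any order. The remaining positions hold dummies, each equal to zero or to a fixed public value for that bucket.
- *Sorting.* The result must be $x$ in nondecreasing order.
- *Shuffling.* A shuffle is *$\delta$-secure* if, for every $x$ and $b$, the pair $(V_b,y)$ is within statistical distance $\delta$ of $(U_b,\pi x)$. Here $\pi$ is a uniform permutation independent of $U_b$, and the law of $U_b$ does not depend on $x$.

For the first two tasks, $\beta$ denotes the failure probability on a uniformly random input.

## 4 Technical Overview

### 4.1 Naive Approach

Three standard arguments fail in this model.

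- *Following records along paths* fails because records can be combined, as in the rotation example.
- *Counting hidden bits* fails because one triple hides $2\log p$ bits from a server. This exceeds the description length of a whole permutation.
- *Strassen's degree bound* [24] charges for every nonlinear operation. Here the values that control the rearrangement are computed for free. Counting monomials in those values, in the style of Shoup and Smolensky [23], loses the logarithm of the depth, and our depth is unrestricted.

### 4.2 Key Ideas

**1. Differentiate the execution.** Apart from advice, $\mathcal S_0$ learns about $z$ only through values of polynomials. We take their gradients at the actual point $z$. Privacy becomes linear independence, and correctness becomes linear dependence. Server $\mathcal S_1$ knows all these gradients except for two scalars per triple.

**2. Follow only $\log m$ sums.** For each bit of the bucket label, add up the outputs in the buckets where that bit is one. The resulting $t=\log m$ linear forms have Boolean coefficients, which spell out every record's destination.

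**3. Treat a triple as a rank condition.** The same two hidden scalars appear in all $t$ dependencies. Their coefficients therefore form a $t\times3$ matrix of rank one. This condition has degree $O(t^2)$, whereas multiplying the degrees of its defining equations would give an exponential in $t$. As a result, only $(2t^2+2t+1)^s$ destination patterns fit one view.

**4. Compare with the entropy left by DP.** A private view leaves $\Omega(\log m)$ bits of uncertainty about each destination.

## 5 Lower Bounds

We build the argument from its components, and give all proofs in the appendices. Throughout this section:

- the protocol is arithmetic, has size at most $L$, and uses $s$ triples;
- $p\ge2^{20L^3}$ is prime;
- $x$ is uniform in $\mathbb F_p^n$.

### 5.1 Linearization

For triple $i$, define the polynomial
$$g_i(z)=(a_i^0+a_i^1)(b_i^0+b_i^1)-c_i^1,$$
in which $a_i^0$ and $b_i^0$ are constants. Its value is $c_i^0$, which $\mathcal S_0$ holds. Let $g_{s+1},\dots,g_R$ be the message polynomials, so that $R\le L$. Put
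$$T=\operatorname{span}\{\nabla g_1(z),\dots,\nabla g_R(z)\}\subseteq\mathbb F_p^N.$$

Let $X_i$ be the unit vector of the coordinate $x_i^1$. The set of *exposed* records is
$$J=\{i: X_i\in T+\operatorname{span}(X_{i'}:i'\ne i)\}.$$

**Lemma 1 (Privacy).** If $V_0$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le L$, then $\Pr[i\in J]\le\delta+2^{-10L^3}$ for every $i$.

**Lemma 2 (Correctness).** Fix $\Lambda\subseteq\mathbb F_p$ with $|\Lambda|\le2^{L^2}$. With probability at least $1-2^{-10L^3}$, the following holds for all $u\in\{0,1\}^{n'}$ and $v\in\{0,1\}^n$:
$$\sum_l u_ly_l-\sum_i v_ix_i\in\Lambda\quad\Longrightarrow\quad\sum_l u_l\nabla f_l(z)-\sum_i v_iX_i\in T.$$

The set $\Lambda$ will absorb the dummies.

### 5.2 Counting Realizable Patterns

Fix a vector space over any field, together with vectors $X_1,\dots,X_n$, vectors $Y_1,\dots,Y_t$, and vectors $A_i,B_i,C_i$ for $i\in[s]$. For scalars $d=(a_i,b_i)_{i\in[s]}$, put
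$$G_i(d)=b_iA_i+a_iB_i-C_i,\qquad T_d=\operatorname{span}\{G_i(d):i\in[s]\}.$$

Call $M\in\{0,1\}^{t\times n}$ *realizable* if some $d$ satisfies both of the following:

1. $X_1,\dots,X_n$ are linearly independent modulo $T_d$.
2. $Y_j-\sum_lM_{jl}X_l\in T_d$ for every $j\in[t]$.

**Lemma 3 (Counting).** At most $(2t^2+2t+1)^s$ matrices are realizable.

**Note.** Lemma 3 needs no assumption on the field, and it has a direct consequence for circuits. Consider a circuit of any depth with free fixed linear maps and $s$ gates that each multiply by a programmable scalar. If it can be programmed to compute every permutation of $n$ inputs, then $s\ge\log(n!)/\kappa(\lceil\log n\rceil)$.

To see this, take the inputs $X_l$ and the gate outputs $C_i$ as a formal basis. Let $A_i$ be the input of gate $i$, and let $B_i=0$. Let $Y_j$ be the sum of the outputs whose index has $j$th bit one. Distinct permutations then give distinct realizable matrices.

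### 5.3 Putting It All Together

The next theorem does not refer to a particular task.

**Theorem 1.** Suppose $V_0$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le L$. Fix $1\le t\le L$ and a set $\Lambda$ as in Lemma 2. Let $k_1,\dots,k_n$ and $\lambda_1,\dots,\lambda_{n'}$ be labels in $\{0,1\}^t$, jointly distributed with the execution in any way. Suppose that, with probability at least $1-\beta$,
$$\sum_l\lambda_{l,j}\,y_l-\sum_ik_{i,j}\,x_i\in\Lambda\qquad\text{for all }j\in[t].\tag{1}$$
Then
$$H(k\mid V_1,\lambda)\le s\,\kappa(t)+(\delta+\beta)nt+n+2.$$

Taking $k$ to be the destinations of the records gives our main result.

**Theorem 2.** Consider an arithmetic protocol of size at most $L$ that uses $s$ triples over a prime field with $p\ge2^{20L^3}$.

(a) If it is $(\varepsilon,\delta)$-private and solves bucketing into $m=2^t$ buckets with failure probability $\beta$, then
$$s\ge\frac{n\big((1-2\delta-\beta)t-2\varepsilon-8\big)}{\kappa(t)}.$$

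(b) If it is $(\varepsilon,\delta)$-private and sorts with failure probability $\beta$, the same bound holds with $t=\lfloor\log n\rfloor$.

(c) If it is a $\delta$-secure shuffle, then
$$s\ge\frac{n\big((1-4\delta)\log n-8\big)}{\kappa(\lceil\log n\rceil)}.$$

For $\delta,\beta\le\frac1{10}$ and $\varepsilon\le t/4$, the numerator in (a) is at least $n(t/5-8)$. Since $\kappa(t)=O(\log t)$, the asymptotic bounds in the abstract follow.

**Other tasks.** The proof of (a) uses only the sum of each bucket, so it also covers protocols that output shares of those $m$ sums. Part (c) covers oblivious reading of $n$ secret addresses from a shared array of length $n$, because reading a random permutation of the addresses is a shuffle. In this model each read therefore costs $\Omega(\log n/\log\log n)$ multiplications on average, even when all addresses are supplied in advance.

## 6 Protocols

Classical constructions fit Definition 2 and show that little room is left. Part (c) below also confirms that the model can beat networks that move records intact.

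**Proposition 3.** Over every prime field with $p\ge2n$, there are arithmetic protocols, of size independent of $p$, for the following tasks.

(a) Sorting and shuffling, with perfect privacy and $O(n\log n)$ triples.

(b) Bucketing, with $(\varepsilon,\delta)$-privacy and $O((n+m\tau)\log m)$ triples, where $\varepsilon,\delta>0$ and $\tau=O(1+\varepsilon^{-1}\log(2/\delta))$.

(c) Rotation by a secret amount, with perfect privacy and $O(n)$ triples.

## 7 Related Work

**Secure rearrangement and leakage.** Mazloom and Gordon [18] used differentially private access patterns to speed up secure computation, and [15] develops this approach for quantiles. Efficient shuffles are known with an honest majority [16] and from pseudorandom generators and oblivious transfer [9]. Both use resources outside our model. Shuffles in turn support practical secure sorting [3, 5].

**Lower bounds for moving data.** Lin, Shi and Xie [17] prove oblivious sorting bounds for indivisible records. Chan, Chung, Maggs and Shi [8] prove such bounds with differentially private leakage. The bounds of [11, 4] allow encoding but assume the network coding conjecture. Persiano and Yeo [20] count memory probes for online private accesses, whereas local probes are free here. Boyle and Naor [7] show that unrestricted offline lower bounds would imply new Boolean circuit lower bounds. Entropy bounds for secure computation, such as [26], do not exceed the input length.

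**Algebraic methods.** The closest model is the arithmetic cryptography of Applebaum, Avron and Brzuska [1], who prove lower bounds for protocols that use a field generically. The connection between Jacobian rank and entropy is due to Dvir, Gabizon and Wigderson [10]. Lemmas 1 and 2 adapt that connection to polynomials selected by arbitrary adaptive rules. Lemma 3 belongs to the degree method of [24, 14]; see also [2]. Shoup and Smolensky [23] obtain $\Omega(n\log n/\log h)$ bounds for polynomial evaluation in depth $h$. Our rank-one formulation is what avoids a dependence on depth. Using DP to show that inputs retain entropy follows McGregor et al. [19].

## 8 Conclusion

For arithmetic two-server protocols over large prime fields, moving records costs nearly as much as it does in classical switching networks. Free comparisons, algebraic encoding and differentially private leakage together save at most a doubly logarithmic factor. We have not removed that factor. It also remains open whether protocols tailored to small fields can do better.

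## References

1. B. Applebaum, J. Avron, C. Brzuska. Arithmetic cryptography. *J. ACM*, 2017.
2. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
3. G. Asharov et al. Efficient secure three-party sorting with applications to data analysis and heavy hitters. *CCS*, 2022.
4. G. Asharov, W.-K. Lin, E. Shi. Sorting short keys in circuits of size $o(n\log n)$. arXiv:2010.09884.
5. E. Baum et al. ORQ: Complex analytics on private data with strong security guarantees. *SOSP*, 2025.
6. D. Beaver. Efficient multiparty protocols using circuit randomization. *CRYPTO*, 1991.
7. E. Boyle, M. Naor. Is there an oblivious RAM lower bound? *ITCS*, 2016.
8. T.-H. H. Chan, K.-M. Chung, B. Maggs, E. Shi. Foundations of differentially oblivious algorithms. *SODA*, 2019.
9. M. Chase, E. Ghosh, O. Poburinnaya. Secret-shared shuffle. *ASIACRYPT*, 2020.
10. Z. Dvir, A. Gabizon, A. Wigderson. Extractors and rank extractors for polynomial sources. *Comput. Complexity*, 2009.
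11. A. Farhadi, M. Hajiaghayi, K. G. Larsen, E. Shi. Lower bounds for external memory integer sorting via network coding. *STOC*, 2019.
12. J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.
13. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
14. J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
15. H. Keller, J. Imola, F. Boninsegna, R. Pagh, A. Roy Chowdhury. Piquant$\varepsilon$: Private quantile estimation in the two-server model. arXiv:2509.14035.
16. S. Laur, J. Willemson, B. Zhang. Round-efficient oblivious database manipulation. *ISC*, 2011.
17. W.-K. Lin, E. Shi, T. Xie. Can we overcome the $n\log n$ barrier for oblivious sorting? *SODA*, 2019.
18. S. Mazloom, S. D. Gordon. Secure computation with differentially private access patterns. *CCS*, 2018.
19. A. McGregor et al. The limits of two-party differential privacy. *FOCS*, 2010.
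20. G. Persiano, K. Yeo. Lower bounds for differentially private RAMs. *EUROCRYPT*, 2019.
21. N. Pippenger. Superconcentrators. *SIAM J. Comput.*, 1977.
22. N. Pippenger, L. Valiant. Shifting graphs and their applications. *J. ACM*, 1976.
23. V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *FOCS*, 1991.
24. V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 1973.
25. A. Waksman. A permutation network. *J. ACM*, 1968.
26. S. Winkler, J. Wullschleger. On the efficiency of classical and quantum oblivious transfer reductions. *CRYPTO*, 2010.

## A Background, Continued

Lemmas 4 and 5 are standard in substance. We prove them to have explicit bounds. In both, the polynomials lie in $\mathbb F_p[z_1,\dots,z_N]$ and have degree at most $\Delta$, and $K$ is the algebraic closure of $\mathbb F_p$.

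**Lemma 4 (Critical values).** Suppose $p>\Delta^{N+r+1}$. Then $h$ takes at most $\Delta^{N+r}$ values on the set of points $z$ where
$$g_1(z)=\dots=g_r(z)=0\quad\text{and}\quad\nabla h(z)\in\operatorname{span}\{\nabla g_j(z):j\in[r]\}.$$

*Proof.* Let $Z\subseteq K^{N+r}$ consist of the pairs $(z,\mu)$ with $g_j(z)=0$ for all $j$ and $\nabla h(z)=\sum_j\mu_j\nabla g_j(z)$. These equations have degree at most $\Delta$, so $\deg Z\le\Delta^{N+r}$ by (F2). It suffices to show that $h$ is constant on each component of $Z$.

Suppose $h$ is nonconstant on an irreducible $Z'\subseteq Z$ with $\deg Z'\le\deg Z$. If $\dim Z'\ge2$, choose $\deg Z'+1$ distinct nonempty fibers of $h$ on $Z'$. Each has positive dimension, so a generic hyperplane meets all of them. The hyperplane section of $Z'$ has at most $\deg Z'$ components by (F1), and hence $h$ is nonconstant on one of them. Repeating this step gives an irreducible curve $\Gamma\subseteq Z$ of degree at most $\deg Z$ on which $h$ is nonconstant.

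On $\Gamma$ we have $dh=\sum_j\mu_j\,dg_j=0$. So $h$ is a $p$th power in the function field of $\Gamma$. Being nonconstant, it has at least $p$ poles, counted with multiplicity, on the smooth projective model. But a polynomial of degree at most $\Delta$ has at most $\Delta\deg\Gamma<p$ poles there, a contradiction. ∎

**Lemma 5 (Regular zeros).** At most $\Delta^rp^{N-r}$ points of $\mathbb F_p^N$ are common zeros of $g_1,\dots,g_r$ at which the $r$ gradients are linearly independent.

*Proof.* Such points lie on components of the zero set that have dimension $N-r$. By (F1), these components have total degree at most $\Delta^r$. Apply (F2) to their union with the equations $z_i^p=z_i$. ∎

**Lemma 6 (Guessing).** Let $x$ be uniform and let $V$ be $(\varepsilon,\delta)$-DP. If a list $\mathcal L(V,x_{-i})\subseteq\mathbb F_p$ always has at most $\ell$ elements, then
$$\Pr[x_i\in\mathcal L(V,x_{-i})]\le e^\varepsilon\ell/p+\delta.$$

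*Proof.* Fix $x_{-i}$, and let $V'$ be the view when coordinate $i$ is zero. For each value of $x_i$, Definition 1 bounds the probability by $e^\varepsilon\Pr[x_i\in\mathcal L(V',x_{-i})]+\delta$. Average over $x_i$. ∎

**Lemma 7 (Lists and entropy).** Let $U$ take finitely many values. Suppose that for every $h\ge0$, every list $\mathcal L(W)$ of size at most $2^h$ contains $U$ with probability at most $2^{h-h_0}+\delta$. Then
$$H(U\mid W)\ge(1-\delta)h_0-\log e.$$

*Proof.* We may assume $h_0>0$. Let $q$ be the posterior probability, given $W$, of the true value of $U$. At most $2^h$ values have posterior probability at least $2^{-h}$. Therefore
$$H(U\mid W)=\int_0^\infty\Pr[q<2^{-h}]\,dh\ge\int_0^{h_0}\big(1-\delta-2^{h-h_0}\big)\,dh\ge(1-\delta)h_0-\log e.\qquad∎$$

## B Linearization Proofs

Put $\Delta=2^L$. Let $\omega$ consist of $x^0$, all $a_i^0$ and $b_i^0$, and the coins of $\mathcal S_0$. Since $x$ is uniform, $z$ is uniform and independent of $\omega$. Let $\sigma$ list the advice bits of both servers, and put $\alpha_j=g_j(z)$.

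Induction over the steps of the protocol gives two facts.

- The polynomial $g_j$ is determined by $(\omega,\sigma,\alpha_1,\dots,\alpha_{j-1})$.
- The output $y^0$ and the polynomials $f_l$ are determined by $(\omega,\sigma,\alpha)$.

### B.1 Proof of Lemma 1

The view $V_0$ contains $\omega$, $\alpha$ and the advice of $\mathcal S_0$. Each of the at most $2^L$ guesses for the advice of $\mathcal S_1$ then determines candidates for $g_1,\dots,g_R$.

For each guess, apply Lemma 4 with $h=x_i^1$ and the $R+n-1$ constraints
$$g_j=\alpha_j\quad(j\le R),\qquad x_{i'}^1=x_{i'}-x_{i'}^0\quad(i'\ne i).$$
The lemma applies because $p>\Delta^{3L}$, and it yields at most $\Delta^{3L}$ values. If $i\in J$ and the guess is right, $x_i^1$ is among them.

Adding $x_i^0$ to all these values gives a list of size at most $2^{L+3L^2}$. The list is determined by $(V_0,x_{-i})$ and contains $x_i$ whenever $i\in J$. By Lemma 6,
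$$\Pr[i\in J]\le\delta+e^L2^{L+3L^2}/p\le\delta+2^{-10L^3}.\qquad∎$$

### B.2 Proof of Lemma 2

Fix $\omega$. We count the points $z$ at which the implication fails for *some* advice string. This covers any dependence of the oracle on $z$.

Fix the following data:

- the advice $\sigma$;
- the vectors $u$ and $v$;
- the value $\xi\in\Lambda$ of $\sum_lu_ly_l-\sum_iv_ix_i$;
- the set $P\subseteq[R]$ of indices $j$ for which $\nabla g_j(z)$ is outside the span of the earlier gradients.

There are at most $2^{2L}\cdot2^{2L}\cdot2^{L^2}\cdot2^L$ choices. Write $r=|P|$.

We first count the possible sequences $\alpha$. Once $\alpha_1,\dots,\alpha_{j-1}$ are fixed, so are $g_1,\dots,g_j$. If $j\in P$, there are at most $p$ choices for $\alpha_j$. If $j\notin P$, Lemma 4 applies with $h=g_j$ and the earlier constraints, and leaves at most $\Delta^{2L}$ choices. So there are at most $p^r\Delta^{2L^2}$ sequences.

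Now fix $\alpha$. This determines the polynomial
$$h(z)=\sum_lu_l\big(y_l^0+f_l(z)\big)-\sum_iv_i\big(x_i^0+x_i^1\big)-\xi.$$
If the implication fails, then $h(z)=0$ and $\nabla h(z)\notin T$. Thus $z$ is a common zero of $h$ and the polynomials $g_j-\alpha_j$ for $j\in P$, and these $r+1$ gradients are independent. By Lemma 5, there are at most $\Delta^{L+1}p^{N-r-1}$ such points.

Multiplying the three counts, the number of bad points is at most
$$2^{L^2+5L}\cdot\Delta^{2L^2+L+1}\cdot p^{N-1}\le2^{10L^3}p^{N-1}.$$
Since $z$ is uniform given $\omega$ and $p\ge2^{20L^3}$, the lemma follows. ∎

## C Proof of Lemma 3

Extend scalars to the algebraic closure $K$. This preserves realizability.

**The varieties.** For $I\subseteq[s]$, let $Z_I$ be the set of tuples $(M,(Q_i)_{i\in I})$ with $M\in K^{t\times n}$ and $Q_i\in K^{t\times3}$, such that every $Q_i$ has rank at most one and
$$Y_j=\sum_lM_{jl}X_l+\sum_{i\in I}\big(Q_i[j,1]A_i+Q_i[j,2]B_i-Q_i[j,3]C_i\big)\qquad(j\in[t]).\tag{2}$$
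Equations (2) are affine in the unknowns. With $D=\binom{t+1}2$, facts (F1) and (F3) give $\deg Z_I\le D^{|I|}$.

**The relevant components have small dimension.** Consider the open subset of $Z_I$ where the third column $q_i$ of every $Q_i$ is nonzero. There $Q_i=q_i\,(b_i,a_i,1)$ for unique scalars $d=(a_i,b_i)_{i\in I}$, which are regular functions of the point.

Let $O_I$ be the smaller open subset on which the vectors $X_1,\dots,X_n$ and $G_i(d)$, $i\in I$, are jointly independent. On $O_I$, equation (2) reads
$$Y_j=\sum_lM_{jl}X_l+\sum_{i\in I}q_i[j]\,G_i(d).$$
By independence, $d$ determines $M$ and every $q_i$. So the morphism $d:O_I\to K^{2|I|}$ is injective. Every component of $Z_I$ that meets $O_I$ therefore has dimension at most $2|I|$.

**They contain few Boolean matrices.** Intersect the union of these components with the quadrics $M_{jl}^2=M_{jl}$. By (F2), the result has at most $D^{|I|}2^{2|I|}$ components. On each of them $M$ takes finitely many values and is therefore constant. Hence at most $(4D)^{|I|}$ Boolean matrices occur in $O_I$.

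**Every realizable matrix occurs.** Let $d$ realize $M$. Choose a minimal set $I$ such that the span of $\{G_i(d):i\in I\}$ contains all $t$ vectors $Y_j-\sum_lM_{jl}X_l$. By minimality, these $G_i(d)$ are independent, and each has a nonzero coefficient in at least one of the $t$ expansions. By condition 1 of realizability, they are independent jointly with the $X_l$. The expansions thus give a point of $O_I$ with matrix $M$.

Summing over $I$, the number of realizable matrices is at most
$$\sum_{I\subseteq[s]}(4D)^{|I|}=(1+4D)^s=(2t^2+2t+1)^s.\qquad∎$$

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Let $\mathcal G$ be the event that both (1) and the conclusion of Lemma 2 hold. Then $\Pr[\neg\mathcal G]\le\beta+2^{-10L^3}$.

The view $V_1$ determines $z$, the message polynomials and the output polynomials. So $(V_1,\lambda,J)$ determines the quotient space
$$E=\mathbb F_p^N\Big/\Big(\operatorname{span}\{\nabla g_j(z):j>s\}+\operatorname{span}\{X_i:i\in J\}\Big).$$
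It also determines the images in $E$ of the following vectors:

- $X_i$ for $i\notin J$;
- $Y_j=\sum_l\lambda_{l,j}\nabla f_l(z)$ for $j\in[t]$;
- the unit vectors $A_i,B_i,C_i$ of the coordinates $a_i^1,b_i^1,c_i^1$.

Let $d$ consist of the true values $(a_i,b_i)$ of the triples. For $i\le s$,
$$\nabla g_i(z)=b_iA_i+a_iB_i-C_i=G_i(d).$$
Hence $T_d$ is the image of $T$ in $E$.

The vectors $X_i$, $i\notin J$, are independent in $E$ modulo $T_d$. Indeed, a dependency with a nonzero coefficient on $X_i$ would put $i$ in $J$. On $\mathcal G$, we also have
$$Y_j-\sum_{i\notin J}k_{i,j}X_i\in T_d\qquad\text{for all }j.$$
So on $\mathcal G$, the matrix with columns $k_i$, $i\notin J$, is realizable. By Lemma 3, it lies in a set of size at most $2^{s\kappa(t)}$ determined by $(V_1,\lambda,J)$.

To describe $k$ given $(V_1,\lambda)$, first specify $J$ and whether $\mathcal G$ holds. If it holds, specify the realizable matrix and the labels in $J$. Otherwise specify all of $k$. This gives
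$$H(k\mid V_1,\lambda)\le n+1+s\kappa(t)+t\,\mathbb E|J|+nt\Pr[\neg\mathcal G].$$
Lemma 1 gives $\mathbb E|J|\le n(\delta+2^{-10L^3})$. Finally, $2nt\cdot2^{-10L^3}\le1$, because $n,t\le L$. ∎

### D.2 Proof of Theorem 2

**Parts (a) and (b).** We may assume $\varepsilon\le L$, since the bound is negative otherwise. For sorting, use the same partition of $\mathbb F_p$ with $m=2^{\lfloor\log n\rfloor}$. Let $k_i$ be the label of the bucket containing $x_i$.

Each bucket has at most $2p/m$ elements. By Lemma 6, a list of at most $2^h$ labels computed from $(V_1,x_{-i})$ contains $k_i$ with probability at most $2^{h-h_0}+\delta$, where $h_0=t-1-\varepsilon\log e$. The chain rule and Lemma 7 give
$$H(k\mid V_1)\ge\sum_iH(k_i\mid V_1,x_{-i})\ge n\big((1-\delta)t-2\varepsilon-2.5\big).\tag{3}$$

For bucketing, let $\lambda_l$ be the bucket assigned to position $l$. It is determined by $V_1$. Let $\Lambda$ be the set of sums of at most $L$ dummy values, so that $|\Lambda|\le(L+1)^m\le2^{L^2}$. A successful execution satisfies (1).

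For sorting, let $\lambda_l$ be the bucket of the $l$th smallest input, and let $\Lambda=\{0\}$. A successful execution again satisfies (1). The sequence $\lambda$ is nondecreasing, so it takes at most $\binom{n+m-1}{n}\le4^n$ values.

In both cases $H(\lambda\mid V_1)\le2n$, and Theorem 1 gives
$$H(k\mid V_1)\le s\kappa(t)+(\delta+\beta)nt+3n+2.$$
Comparing with (3) proves both parts.

**Part (c).** We may assume $\delta\le1/4$. Put $t=\lceil\log n\rceil$ and $\Lambda=\{0\}$, and let $\lambda_l$ be the binary code of position $l$.

If $y$ is a rearrangement of $x$, choose uniformly among the permutations that produce it. Otherwise choose the identity. Let $k_i$ encode the destination of $x_i$ under the chosen permutation. Then (1) holds with probability at least $1-\delta$. The view $V_0$ is $(0,2\delta)$-DP, so Theorem 1 gives
$$H(k\mid V_1)\le s\kappa(t)+3\delta nt+n+2.$$

The pair $(V_1,k)$ is within distance $\delta$ of a pair in which $k$ is an independent uniform permutation. Lemma 7 with $h_0=\log n!$ therefore gives
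$$H(k\mid V_1)\ge(1-\delta)\log n!-\log e.$$
The claim follows from $\log n!\ge n\log n-n\log e$ and $t\le\log n+1$. ∎

## E Proof of Proposition 3

The oracle can supply any control bit $e$ as uniformly random XOR shares $e_0,e_1$. One multiplication converts these to additive shares, using $e=e_0+e_1-2e_0e_1$. In each protocol below, the messages of $\mathcal S_1$ are affine in $z$. Each server's control shares and Beaver openings are uniform and independent of the data.

**(a)** The oracle computes the switch settings of a Waksman network [25] for the sorting permutation, or for a uniform permutation. Each of the $O(n\log n)$ switches costs two multiplications.

**(b)** The oracle adds independent noise to the bucket sizes. The noise is two-sided geometric with ratio $e^{-\varepsilon/2}$, truncated and shifted to $[0,2\tau]$. A substitution changes at most two sizes, each by one, so the padded sizes are $(\varepsilon,\delta)$-DP for the stated $\tau$. They are announced, and nothing else is revealed.

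Pad the input with zeros to the total padded size, and split it along a balanced binary tree on the buckets. At each node, route the real records to each child through a superconcentrator with linearly many edges [21]. Each edge multiplies its value by a secret on/off bit, and each vertex adds its incoming values. Unused positions hold zero. Each of the $\log m$ levels costs $O(n+m\tau)$ multiplications. Finally, append zeros to the last bucket to reach the fixed length $n+2m\tau$.

**(c)** Let $r$ be the secret amount. The oracle shares the $n$ coefficient bits of the monomial $w^r$. The servers multiply it by $\sum_ix_iw^{i-1}$, by evaluating both polynomials at $2n-1$ points, multiplying pointwise and interpolating. Reduction modulo $w^n-1$ is linear and yields the rotated array. The total is $3n-1$ triples. ∎
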